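# Six-Stage Multiway Merging with O(n)-Sorters, and Its Optimality When Columns Are Sorted First

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiway merger of Shi, Yan, and Wagh merges $n$ sorted lists of $m$ values, for prime $m\ge n$, in $1+\lceil m/2\rceil$ stages, the first of which sorts the columns. We show that six stages suffice with sorters of size at most $\max\{m,Cn\}$, where $C$ is an absolute constant. Hence $N$ values can be sorted in seven stages by $O(\sqrt N)$-sorters; the best previous bound we know is eight. One of our stages is obtained by the probabilistic method. An explicit variant sorts $n^2$ values in eight stages of $n$-sorters for all large $n$, where nine were known. Finally, we prove that an $n\times n$ array with sorted rows and columns can be sorted in five stages by $O(n)$-sorters, while four stages require sorters of size $\Omega(n^{1.01})$. So for $m=n$ large and sorters of size $O(n)$, six stages is the exact optimum among mergers that sort the columns first.

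## 1 Introduction

A sorting network applies a fixed pattern of operations, and its latency is its number of stages. Batcher's networks [3] use 2-sorters and merge two lists at a time. Lee and Batcher [4] merged many lists at once. Larger sorters were used as building blocks by Parker and Parberry [7], following Leighton's columnsort [6], and by Gao and Liu [5] in the SS-Mk algorithm.

Shi, Yan, and Wagh [1] write $n$ sorted lists of $m$ values as the rows of an array. They sort the columns, then sort along lines of increasing slope, and finish across the list boundaries. For prime $m\ge n$ this takes $1+\lceil m/2\rceil$ stages. The case $m=n$ is the building block of their sorting network.

A constant number of stages is known to suffice in that case, but the best constant is not known. The corresponding question for sorting $n^2$ values with $n$-sorters goes back to Knuth [2]. Parker and Parberry [7] achieved nine stages. Dobrokhotova-Maikova, Kozachinskiy, and Podolskii [9] achieved eight with sorters of size $O(n)$. They also showed that sorting $N$ values in four stages requires sorters of size $\Omega(N^{2/3})$ [8].

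In this work, we improve both upper bounds and determine the optimum for networks that begin as those of [1] do. The results differ from previous work in the following respects:

- We merge $n$ lists of $m$ values in six stages with sorters of size at most $\max\{m,Cn\}$. This gives a seven-stage sorting network with $O(\sqrt N)$-sorters.
- We give an explicit seven-stage merger with sorters of size at most $\max\{m,Cn^{26/27}\}$. For large $n$, it sorts $n^2$ values in eight stages with no sorter larger than $n$.
- For large $n$, we prove that sorting an $n\times n$ array with sorted rows and columns by $O(n)$-sorters takes exactly five stages. These five stages may be wired arbitrarily.

The results are asymptotic, and the constants are large. Our lower bound for merging assumes that the first stage sorts the columns; we do not prove it for other first stages.

Columnsort finishes by confining the unsorted region to a short interval and applying two stages of overlapping sorters. We save a stage by letting a few wires stay far outside that interval. These wires are collected in one sorter, together with the other wires that they can disturb.

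Sec. 2 gives the background, Sec. 3 the mergers, and Sec. 4 the lower bound. Sec. 5 applies them to sorting, and Sec. 6 concludes. The proofs are in the appendix.

## 2 Background

A **stage** partitions the wires into sorters, whose **size** is their number of inputs. A wire that bypasses a stage counts as a 1-sorter. The wiring between stages is fixed but otherwise arbitrary, and wires do not fan out.

Write $[a]=\{0,\dots,a-1\}$ and $x_+=\max\{x,0\}$. Grid points are ordered coordinatewise. A **down-set** contains every point below any of its points. An array is **doubly sorted** if its rows and columns are nondecreasing. For a 0-1 array, this means that its zeros form a down-set.

We use three standard facts.

1. **Zero-one principle** [2]. To verify a network on sorted lists, or on doubly sorted arrays, it suffices to check 0-1 inputs of that type.
2. **Monotonicity.** Changing one input from 1 to 0 changes exactly one output wire of each stage, also from 1 to 0.
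3. **Padding.** Inputs fixed to $\pm\infty$ travel on fixed wires. They can be deleted without enlarging any sorter.

## 3 Multiway Merging

### 3.1 Aligning the lists

Consider $q^d$ sorted 0-1 lists of equal length, indexed by $a\in[q]^d$, where list $a$ has $F(a)$ zeros. The lists are **aligned** if $F$ is nonincreasing in every coordinate and $\max F-\min F\le dq$.

A **residue stage** in direction $i$ acts on each line of $q$ lists in that direction. For each $b\in[q]$, one sorter takes from these lists all positions congruent to $b$ modulo $q$. Its output becomes the list on that line whose $i$th coordinate is $b$. This step comes from columnsort and its higher-dimensional forms [6], [7], [9].

**Lemma 3.1.**

(a) Let $q$ be even and $n\le(q/2)^d$. Then $n$ sorted lists of $m$ values can be padded to $q^d$ lists, of a length divisible by $64q$, so that $d$ residue stages align them. Each sorter has at most $\max\{m,2q\}$ non-padding inputs.

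(b) One stage of $q^2$-sorters turns a doubly sorted $q^2\times q^2$ array into aligned lists with $d=2$.

### 3.2 Bands, streams, and cuts

View position $h$ of list $a$ as the point $(a,h)$. The zeros of aligned lists then form a down-set. Divide the positions into **bands** of $64q$ consecutive positions, so that each band is a copy of $\mathcal B=[q]^d\times[64q]$.

Color $\mathcal B$ with $w$ colors, each used $H=64q^{d+1}/w$ times. The **deviation** $\xi_c$ of color $c$ on a down-set $X\subseteq\mathcal B$ is the number of points of $X$ with color $c$, minus $|X|/w$.

The **band stage** sorts each color in each band. It writes the result for color $c$ and band $b$ into column $c$, rows $bH,\dots,(b+1)H-1$, of a new array. Every later sorter takes whole rows of this array and returns its output to them in row-major order. We imagine further rows of zeros below row $0$ and of ones above the last row. These never change and are deleted at the end.

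**Lemma 3.2.** Let $d\le3$, and let all deviations have absolute value at most $\Delta\le H/16$. Apply the band stage to aligned lists with $w\theta$ zeros, where $\theta$ is an integer.

- **Case I:** $\theta$ is at distance at least $H/16$ from every multiple of $H$. Then the zeros of column $c$ are the rows $y<\theta+\xi_c$, where the $\xi_c$ are the deviations on one down-set. In particular, $\sum_c\xi_c=0$.
- **Case II:** $\theta$ is closer than $H/16$ to a multiple $y_0$ of $H$. Then the zeros of column $c$ are the rows $y<a_c$ and $y_0\le y<b_c$. Here $y_0-H/4\le a_c\le y_0\le b_c\le y_0+H/4$ and $\sum_c(a_c+b_c-y_0)=w\theta$.

For such an input, row $y$ is **wrong** if $y<\theta$ and it contains a one, or if $y\ge\theta$ and it contains a zero.

A **stream** is a finite set of rows, indexed from $0$ in increasing order. To **deal** it to $G$ sorters is to give its $i$th row to sorter $i\bmod G$. Let $\nu(y)$ be the number of its rows below $y$. Let $\bar\nu$ be the number of zeros in the stream divided by $w$.

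**Lemma 3.3.** Suppose that a stream is dealt to $G$ sorters directly after the band stage. Then every wrong row of the stream has an index $i$ with
$$|i-\nu(\theta)|\le 3G+|\bar\nu-\nu(\theta)|.$$
Moreover, $|\bar\nu-\nu(\theta)|\le4$ if $\nu$ is within $1$ of an affine function on $[\theta-\Delta,\theta+\Delta]$ in Case I, or on $[y_0-H/4,y_0+H/4]$ in Case II.

The next lemma supplies the last two stages. It requires control of the wrong rows only for certain values of $\theta$, called **cuts**. The two ends of the array are always cuts.

**Lemma 3.4.** Suppose that a stage has, for each cut $\theta$, a single sorter containing every row that can be wrong on an input with $w\theta$ zeros. Then this stage, followed by sorting the rows between each two consecutive cuts, sorts every input.

### 3.3 Merging in six stages

We need a coloring in which large deviations are rare.

**Lemma 3.5.** There is a constant $C_0\ge1$ with the following property. For $d=2$ and $q$ a power of two, $\mathcal B$ has a coloring with $w=q$ equally used colors such that every down-set satisfies $|\xi_c|\le C_0q^{4/3}$ and
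$$\frac1q\sum_c(|\xi_c|-\delta)_+\le\varepsilon(\delta):=C_0\,q\min\{1,(q/\delta)^2\}\qquad(\delta\ge0).$$

Fix a power of two $K\ge100C_0$, and let $q$ be a sufficiently large power of $8$. Put
$$H=64q^2,\quad \Delta=C_0q^{4/3},\quad L=Kq^{4/3},\quad M=q^{2/3},\quad 2^J=q^{1/3}.$$
We may assume that $q\ge K$, $\Delta\le H/16$, and $JL\le H/8$.

The points of $H/2+H\mathbb Z$ are **joints**. If $\beta$ is the joint nearest to $y+\frac12$, row $y$ has **type**
$$j=\min\{J,\lfloor|y+\tfrac12-\beta|/L\rfloor\}.$$
The row is **fast** if $2^j$ divides $y$, and **slow** otherwise. Thus the share of fast rows doubles repeatedly as we approach a joint, and all rows within $L$ of it are fast.

The cuts are the multiples of $Kq$. The **window** of a cut $\theta$ is the set of rows $[\theta-Kq/2,\theta+Kq/2)$. A cut is **special** if $|\theta-\beta|\le L$ for some joint $\beta$, and **ordinary** otherwise. For a special cut, let $\delta_\theta$ be its distance to $\{\beta-L,\beta,\beta+L\}$, and put
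$$\lambda_\theta=6M+10+2\varepsilon(\delta_\theta)<Kq/2.$$

**Algorithm 1** (sorting aligned lists with $d=2$).

1. Apply the band stage with the coloring of Lemma 3.5.
2. Between each two consecutive joints, deal the fast rows to $M$ sorters and the slow rows to $q$ sorters.
3. Sort the window of each ordinary cut. For each joint $\beta$, use one sorter for the windows of $\beta-L$, $\beta$, $\beta+L$, together with all rows within $\lambda_\theta$ of a special cut $\theta$ at that joint.
4. Sort the rows between each two consecutive cuts.

**Theorem 3.1.** There is a constant $C$ such that, for all $n$ and $m$:

(a) $n$ sorted lists of $m$ values can be merged in six stages with sorters of size at most $\max\{m,Cn\}$;

(b) a doubly sorted $n\times n$ array can be sorted in five stages with sorters of size at most $Cn$.

### 3.4 Smaller sorters in seven stages

One more residue stage allows an explicit coloring and smaller sorters. Let $g$ be a sufficiently large even integer, and put $d=3$ and $q=g^9$. Color each point of $\mathcal B$ by its four coordinates modulo $g^3$. Then $w=g^{12}$ and $H=64g^{24}$. Put $\Delta=200g^{18}$, and let the cuts be the multiples of $g^{14}$.

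**Algorithm 2** (sorting aligned lists with $d=3$).

1. Apply the band stage.
2. For each $i\in[g^5]$, split the rows congruent to $i$ modulo $g^5$ into streams at the **end points** $H/2+10i\Delta+H\mathbb Z$. Deal each stream to $g^5$ sorters.
3. For each end point $b$, use one sorter for the rows within $2\Delta$ of $b$ in the two streams meeting there, together with all rows within $4g^{10}$ of a cut $\theta$ with $|\theta-b|\le3\Delta$. For every other cut, sort the rows within $4g^{10}$ of it.
4. Sort the rows between each two consecutive cuts.

**Theorem 3.2.** There is a constant $C$ such that, for all $n$ and $m$, an explicit seven-stage network merges $n$ sorted lists of $m$ values with sorters of size at most $\max\{m,Cn^{26/27}\}$.

## 4 A Lower Bound

Consider a four-stage network that sorts all doubly sorted $n\times n$ arrays with sorters of size at most $k$. We identify a 0-1 input with its down-set of zero cells. A wire is **on** if it carries a zero.

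The first lemma is a form of the access argument of [8].

**Lemma 4.1.** The following configuration is impossible:

- down-sets $y_0\subset\dots\subset y_k$, each one cell larger than the last;
- cells $e,e'$, either of which can be added to any $y_i$;
- distinct stage-3 sorters $P,P'$, such that adding $e$ to any $y_i$ turns on an input of $P$, and adding $e'$ turns on an input of $P'$.

To find this configuration, we look for parts of the array that can be varied independently. A **box** consists of a down-set $x$, its **base**, and disjoint equal squares outside $x$, its **tiles**. We require that adding to $x$ any down-set of each tile gives a down-set of the array.

A stage-1 output is **live** if it is off on the base and on when all tiles are filled. The number of live wires equals the number of cells in the tiles.

In this section, the **color** of a cell is the stage-1 sorter that it enters. A color is **relevant** to a stage-2 sorter $S$ if one of its live outputs enters $S$. We say that $S$ **depends** on a tile if that tile contains a cell of a relevant color. Changing the other tiles does not change the inputs of $S$. A live wire is **bad** if its stage-2 sorter depends on more than a tenth of the tiles.

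**Lemma 4.2.** In any box whose tiles contain at least $10k$ cells, more than a tenth of the live wires are bad.

**Lemma 4.3.** Let $g$ be a sufficiently large even integer, $n=g^{100}$, and $k\le g^{101}/160$. For any first two stages, there is a box whose tiles contain $g^{101}/16$ cells and in which at most a tenth of the live wires are bad.

These two lemmas give the lower bound.

**Theorem 4.1.** For all large $n$, every four-stage network that sorts all doubly sorted $n\times n$ arrays has a sorter of size greater than $n^{1.01}/200$.

Sorting the columns of $n$ sorted rows yields a doubly sorted array, and every doubly sorted array arises in this way. Theorems 3.1(b) and 4.1 therefore give the following.

**Corollary 4.1.** Fix a sufficiently large constant $C$, and let $n$ be large. Consider mergers of $n$ lists of $n$ values that use sorters of size at most $Cn$ and whose first stage sorts the columns. Their minimum latency is exactly six.

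## 5 Multiway Sorting

To sort $N$ values, we first sort lists of length $m$ and then merge them. Take $m=\lceil\sqrt N\rceil$ in Theorem 3.1 and $m=\lceil N^{26/53}\rceil$ in Theorem 3.2.

**Corollary 5.1.** $N$ values can be sorted in seven stages with sorters of size $O(\sqrt N)$. They can be sorted explicitly in eight stages with sorters of size $O(N^{26/53})$. In particular, for all large $n$, eight stages of $n$-sorters sort $n^2$ values.

Table 1 compares these latencies with earlier ones. By Theorem 4.1, for large $n$, seven is optimal among networks of $O(n)$-sorters that start by sorting the rows and then the columns of an $n\times n$ array.

**Table 1.** Latencies for sorting $N=n^2$ values.

| Network | Sorter size | Stages |
|---|---|---|
| SS-Mk [5], $n$ prime | $n$ | $1+n$ |
| Shi, Yan, and Wagh [1], $n$ prime | $n$ | $2+\lceil n/2\rceil$ |
| Parker and Parberry [7] | $n$ | 9 |
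| Dobrokhotova-Maikova et al. [9] | $O(n)$ | 8 |
| This work, $n$ large | $n$ | 8 |
| This work | $O(n)$ | 7 |

## 6 Conclusion

With sorters of size $O(n)$, the latency $1+\lceil n/2\rceil$ of the basic merger in [1] can be reduced to six. For large $n$, it cannot be reduced further while its first stage is kept. It remains open whether a different first stage permits five stages, and whether six are possible with sorters of size exactly $n$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

(a) Place the given lists at indices in $[q/2]^d$, and pad with $+\infty$. Apply the residue stages in directions $1,\dots,d$.

A list with $F$ zeros has $\lceil(F-b)/q\rceil$ of them in positions congruent to $b$. Each new zero count is a sum of $q$ such terms.

We claim that after stage $i$, the counts are nonincreasing in the first $i$ coordinates and vary by at most $iq$ when only those coordinates vary. By induction, each of the $q$ terms is nonincreasing in those coordinates, and its numerator varies by less than $iq$. The term therefore varies by at most $i$, which proves the claim.

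At most $q/2$ lists on a line contain non-padding values. If each contains at most $s$, then a sorter receives at most $(q/2)\lceil s/q\rceil\le s/2+q/2$. Starting from $s=m$, this never exceeds $m/2+q\le\max\{m,2q\}$.

(b) Let sorter $(a,b)$ take the entries whose coordinates are congruent to $(a,b)$ modulo $q$. Its zero count $F(a,b)$ is nonincreasing in both arguments. If entry $(qi,qj)$ is zero and $i,j\ge1$, then so is entry $(qi-1,qj-1)$. Hence $F(0,0)-F(q-1,q-1)\le2q-1$. ∎

### A.2 Proof of Lemma 3.2

Every $F(a)$ is within $3q$ of the mean $w\theta/q^d$. A band has $64q$ positions and becomes $H$ rows, so $H/16$ rows correspond to $4q$ positions.

In Case I, at most one band contains both zeros and ones, and the assertion follows from the definition of $\xi_c$.

In Case II, every $F(a)$ is within $7q$ of the band boundary corresponding to $y_0$. The band above has on average at most $7H/64$ zeros per color. The band below has on average at most $7H/64$ ones per color. Adding $\Delta$ keeps both numbers below $H/4$, and all other bands are constant. The last identity counts the zeros. ∎

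### A.3 Proof of Lemma 3.3

The zeros of each column form at most two intervals. An interval containing $a$ rows of the stream gives each sorter between $a/G-1$ and $a/G+1$ of them. So each sorter receives between $w(\bar\nu/G-2)$ and $w(\bar\nu/G+2)$ zeros.

The $i$th row of the stream is row $\lfloor i/G\rfloor$ of its sorter. It therefore becomes all zeros if $i\le\bar\nu-3G$, and all ones if $i\ge\bar\nu+3G$. This proves the first assertion.

In Cases I and II respectively,
$$\bar\nu=\frac1w\sum_c\nu(\theta+\xi_c),\qquad \bar\nu=\frac1w\sum_c\big(\nu(a_c)+\nu(b_c)-\nu(y_0)\big).$$
For an affine function in place of $\nu$, both expressions equal its value at $\theta$. Replacing that function by $\nu$ introduces an error of at most $4$. ∎

### A.4 Proof of Lemma 3.4

Take an input with $w\theta$ zeros, where $\theta$ is a cut. All rows outside the designated sorter are correct, so the other sorters change nothing. By counting, the designated sorter holds as many zeros as it has wires below row $\theta$. It therefore makes all rows correct.

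The zero set of any other input lies between the zero sets of two valid inputs whose sizes correspond to consecutive cuts. By monotonicity, only the rows between those cuts can remain unsorted. The last stage sorts them. ∎

### A.5 Proof of Lemma 3.5

We use a standard chaining argument. Choose the coloring uniformly among those that use all colors equally often. For a set $U$ of $u\ge1$ colors and $Y\subseteq\mathcal B$, let $D_U(Y)$ be the number of points of $Y$ with color in $U$, minus $u|Y|/q$. We first find a coloring with
$$|D_U(X)|\le C'q^{4/3}u^{2/3}\tag{1}$$
for all $U$ and all down-sets $X$.

For $\ell=1,2,4,\dots,q$, tile $\mathcal B$ by cubes of side $\ell$. Let $X_\ell$ be the union of the cubes contained in $X$. Let $\partial_\ell X$ be the union of the cubes that meet both $X$ and its complement. Each diagonal of cubes in direction $(1,1,1)$ contains at most one cube of the latter kind. Hence $|\partial_\ell X|=O(q^2\ell)$.

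A down-set of cubes is described by $q/\ell$ lattice paths of $65q/\ell$ steps each. Let $\mathcal F_\ell$ consist of all sets $\partial_\ell X$ and $X_\ell\setminus X_{2\ell}$, with $X_{2q}=\emptyset$. Then $\mathcal F_\ell$ has $\exp(O((q/\ell)^2))$ members, each of size $O(q^2\ell)$.

For $Y\in\mathcal F_\ell$, the count in $D_U(Y)$ is hypergeometric, with mean at most some $\mu=\Theta(q\ell u)$. By [10, Theorem 2.10],
$$\Pr\big[|D_U(Y)|\ge\lambda\big]\le2\exp\big(-\lambda^2/(2\mu+\lambda)\big).$$
Let $\ell_u$ be the least power of two with $\ell_u^3\ge q/u$. For $\ell\ge\ell_u$, put
$$E=A\big((q/\ell)^2+u\ln(eq/u)\big),$$
where $A$ is a large constant. Then $E=O(\mu)$, so some $\lambda=O(\sqrt{\mu E})$ makes the probability at most $2e^{-E}$.

There are at most $(eq/u)^u$ choices of $U$. For large $A$, a union bound over $u,\ell,U,Y$ therefore leaves a coloring in which always
$$|D_U(Y)|=O\Big(q^{3/2}u^{1/2}\ell^{-1/2}+u\sqrt{q\ell\ln(eq/u)}\Big).$$
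Summing over $\ell_u\le\ell\le q$ gives
$$|D_U(X_{\ell_u})|=O\Big(q^{4/3}u^{2/3}+uq\sqrt{\ln(eq/u)}\Big)=O(q^{4/3}u^{2/3}).$$
The rest of $X$ lies in $\partial_{\ell_u}X$. Its contribution is at most
$$u|\partial_{\ell_u}X|/q+|D_U(\partial_{\ell_u}X)|=O(q^{4/3}u^{2/3}).$$
This proves (1), and we may take $C'\ge1$.

The case $u=1$ bounds $|\xi_c|$. Now apply (1) to the $u$ colors with $\xi_c>\delta$. Their deviations sum to at most $C'q^2$. For $\delta>0$, we also get $u\le C'^3q^4/\delta^3$, so their sum is at most $C'^3q^4/\delta^2$. Negative deviations are treated in the same way. Take $C_0=2C'^3$. ∎

### A.6 Proof of Theorem 3.1

We show that Algorithm 1 is correct and uses sorters of $O(q)$ rows, hence of size $O(q^2)$. Lemma 3.1, with a sufficiently large power of eight $q=O(\sqrt n)$, then gives both assertions.

**Sizes.** Steps 1 and 4 use sorters of size $O(q^2)$. In step 2, a slow stream has at most $H$ rows and is dealt to $q$ sorters. A fast stream has at most $2^{-J}H+4L$ rows and is dealt to $M$ sorters. Each sorter thus has $O(q)$ rows.

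A joint has $2q^{1/3}+1$ special cuts, and $\delta_\theta$ takes each value $iKq$ at most four times. Therefore
$$\sum_\theta\lambda_\theta=O\Big(Mq^{1/3}+q\sum_{i\ge1}i^{-2}\Big)=O(q).$$
So the sorters of step 3 also have $O(q)$ rows. They are disjoint, because the sorter at a joint lies inside the windows of its special cuts.

**Errors after step 2.** Call the points $\beta+iL$, for joints $\beta$ and $|i|\le J$, **breakpoints**. They are multiples of $2^J$. For each stream, $\nu$ is within $1$ of a continuous function $\tilde\nu$ that is affine between breakpoints. We call its slope the **density** of the stream.

Between the stream's two joints, its density on rows of type $j$ is $2^{-j}$ if it is fast, and $1-2^{-j}$ if it is slow. Elsewhere its density is zero.

Fix a cut $\theta$ and an input with $q\theta$ zeros. In Case I, at most one breakpoint is within $\Delta$ of $\theta$. If there is one, let $\delta$ be its distance from $\theta$ and $\kappa$ the change of density there. In all other cases, including Case II, put $\kappa=0$.

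In Case I, $\tilde\nu(\theta+\xi)$ differs from an affine function of $\xi$ by at most $|\kappa|(|\xi|-\delta)_+$ for $|\xi|\le\Delta$. We average over the $\xi_c$, using $\sum_c\xi_c=0$ and Lemma 3.5. In Case II, there is no breakpoint within $H/4$ of $y_0$. In both cases, Lemma 3.3 shows that every wrong row has an index $i$ with
$$|i-\nu(\theta)|\le3G+4+|\kappa|\varepsilon(\delta).\tag{2}$$
Also, a stream with no wrong row before step 2 has none after it.

**Ordinary cuts.** Only the two streams between the joints on either side of $\theta$ can have wrong rows.

For the slow stream, (2) is at most $8C_0q$. Its density in the window of $\theta$ is at least $1/2$, so the window contains at least $Kq/4-2$ of its rows on each side of $\theta$. Its wrong rows are therefore in the window.

For the fast stream, let $\rho$ be its least density on $[\theta-L/2,\theta+L/2]$. Then $\rho\ge M/q$. Adjacent densities differ by a factor of two, so $|\kappa|\le\rho$, and (2) is at most $8C_0\rho q$. The window contains at least $\rho Kq/2-2$ rows of this stream on each side of $\theta$. Again all wrong rows are in the window.

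**Special cuts.** We are in Case I, and only the four streams at the joint $\beta$ can have wrong rows.

The slow stream above $\beta$ starts at $\beta+L$, so $\nu(\theta)=0$. By (2), its wrong rows have index at most $8C_0q$. They lie in the window of $\beta+L$. Likewise, the wrong rows of the slow stream below $\beta$ lie in the window of $\beta-L$.

Each fast stream has density at least $1/2$ within $2L$ of $\beta$ on its own side. By (2), its wrong rows are within $\lambda_\theta$ of $\theta$ if $\theta$ is on that side, and within $\lambda_\theta$ of $\beta$ otherwise. They too belong to the sorter at $\beta$.

Thus step 3 satisfies the hypothesis of Lemma 3.4. ∎

### A.7 Proof of Theorem 3.2

Tile $\mathcal B$ by cubes of side $g^3$. Each cube contains every color once. The cubes lie on at most $193g^{18}$ diagonals, and a down-set properly divides at most one cube on each. So all deviations have absolute value at most $\Delta$.

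For large $g$, the end points are at least $10\Delta$ apart and at least $3H/8$ from every multiple of $H$.

Fix a cut $\theta$. Consider a stream with a wrong row before step 2 and with no end point within $\Delta$ of $\theta$. Lemma 3.3 puts its wrong rows after step 2 within $g^5(3g^5+5)\le4g^{10}$ of $\theta$.

If an end point $b$ is within $\Delta$ of $\theta$, we are in Case I. All wrong rows are then within $\Delta$ of $\theta$ before step 2, and sorting preserves this. In particular, the wrong rows of the two streams meeting at $b$ are within $2\Delta$ of $b$.

The sorters of step 3 are disjoint, so Lemma 3.4 applies. The sorter at an end point has
$$O\big(\Delta/g^5+(\Delta/g^{14})g^{10}\big)=O(g^{14})$$
rows. The other sorters of steps 2–4 also have $O(g^{14})$ rows, and those of step 1 have size $64g^{24}$. All sizes are therefore $O(g^{26})$. Apply Lemma 3.1(a) with $d=3$ and $g=O(n^{1/27})$. ∎

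### A.8 Proof of Lemma 4.1

Suppose that the configuration exists. Let $u_i$ and $u_i'$ be the stage-3 outputs turned on by adding $e$ and $e'$, respectively, to $y_i$. They are distinct. Since the network sorts, both enter the stage-4 sorter $Q_i$ that produces the output of rank $|y_i|+1$.

Passing from $y_i$ to $y_{i+1}$ turns on only one stage-3 output. So one of the two wires, say $u_i$, stays off. By monotonicity, it is on for $y_{i+1}\cup\{e\}$. Hence $u_{i+1}=u_i$ and $Q_{i+1}=Q_i$.

The sorter $Q_0$ thus has at least $k+1$ outputs, a contradiction. ∎

### A.9 Proof of Lemma 4.2

Let the tiles contain $T\ge10k$ cells, and suppose that at most $T/10$ live wires are bad. Starting from the base, add cells one at a time, always keeping a down-set. Call an addition *good* if the live wire that it turns on is not bad.

Stop just before the first good addition, and let $e$ be its cell. At most $T/10$ cells have been added. Let $S$ and $P$ be the stage-2 and stage-3 sorters reached by adding $e$. Freeze the tiles on which $S$ depends; these include the tile of $e$. Whatever we do in the other tiles, adding $e$ will turn on the same input of $P$.

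At least $0.8T$ cells remain in unfrozen tiles. Continue adding them. Among the next $\lceil0.3T\rceil$ additions, at least $0.2T>k$ are good. They turn on distinct stage-2 outputs, so one of them reaches a stage-3 sorter $P'\ne P$.

Stop just before that addition, and let $e'$ be its cell. Freeze also the tiles on which its stage-2 sorter depends. At least $0.4T\ge k$ cells remain in unfrozen tiles. Adding $k$ of them gives the configuration excluded by Lemma 4.1. ∎

### A.10 Proof of Lemma 4.3

We choose the box at random. Call squares *incomparable* if no cell of one lies below a cell of another.

**Step 1: blocks.** Take the $g^3$ squares of side $g^{97}$ along the antidiagonal of the array, and call them *segments*. Divide each into a $2s\times2s$ grid of squares of side $g^{45}$, where $s=g^{52}/2$.

In each segment, independently choose $\omega\in[s]$ uniformly. Select the squares $(\omega+i,\omega+s-1-i)$ for $i\in[s]$, and call them *blocks*. There are $r=g^{55}/2$ blocks, and they are pairwise incomparable. Any given cell lies in a block with probability at most $1/s$.

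For a nonnegative weight function on the cells, call a segment *heavy* if its blocks carry more than a $1/s$ fraction of the total weight. These events are independent. By Markov's inequality, their probabilities sum to at most $1$. So the probability of $u$ or more heavy segments is at most $1/u!$.

We use at most $2n^2$ weight functions:

- the indicator of each color, which has total weight at most $k$;
- for each stage-2 sorter $S$, the function $\phi_S$ assigning to a cell the number of outputs of its color that enter $S$. Its total weight is at most $k^2$.

By a union bound, we can fix the blocks so that each function has at most $\ln n$ heavy segments. Put $\eta=(1+\ln n)/g^3$. Then:

(i) Each color occurs in at most $\eta r$ blocks. Indeed, the blocks outside its heavy segments contain at most $g^3k/s\le r/g^3$ of its cells.

(ii) For each $S$, the blocks outside the heavy segments of $\phi_S$ carry weight at most $g^3k^2/s=O(g^{153})$.

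**Step 2: tiles.** View each block as an $\ell\times\ell$ grid of $g\times g$ squares, where $\ell=g^{44}$. Put
$$R=\ell/2,\qquad\rho=g^{11},\qquad\Lambda=g^{16}.$$
The *lanes* of a block are the intervals $\{2j\rho,\dots,2j\rho+\rho-1\}\subseteq[\ell/4]$.

Give each block an offset $\tau\in[R]$, and give each of its lanes a uniform offset $\sigma\in[\rho]$. All offsets are independent, and
$$\Pr[\tau=a]=\frac2{R+1}\sin^2\frac{\pi(a+1)}{R+1}\le\frac2R.$$
For each $v$ in a lane, take the square
$$(v+\tau+\sigma,\ \ell/4-v+\tau+\sigma)$$
as a tile. The gaps between lanes make the tiles pairwise incomparable. They stay inside their block even if $\tau$ is increased by $\Lambda$. There are $t=g^{99}/16$ tiles, containing $g^{101}/16$ cells.

The base is defined in two parts. Outside the blocks, it consists of the cells below some cell of a block. Inside each block, it consists of the non-tile cells below some cell of one of that block's tiles. This gives a box. If a block's offset increases by one, its new base contains its old base and its old tiles.

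A common shift of many offsets barely changes their distribution. Such shifts are a known tool for bounding fluctuations from below; see [11]. From the sine formula,
$$\sum_a\Big(\sqrt{\Pr[\tau=a]}-\sqrt{\Pr[\tau+1=a]}\Big)^2\le\frac{2\pi^2}{R^2}.$$
Hence the Hellinger affinity $\alpha$ between the laws of up to $r$ offsets before and after adding one to each is at least $1-\pi^2r/R^2$. Their total variation distance is at most
$$\sqrt{1-\alpha^2}\le5\sqrt r/R\le8g^{-33/2}.$$
For a shift by any $i\in[\Lambda]$, the distance is therefore at most $8g^{-1/2}$.

**Step 3: one live wire.** Fix a color $A$. Condition on all block and lane offsets in the blocks where $A$ occurs, and call the other blocks *free*. This determines the live outputs of $A$. Fix one of them, and let $S$ be the stage-2 sorter that it enters. We show that the expected number of tiles on which $S$ depends is $o(t)$, uniformly in these choices.

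For a color $B$, let $a(B)$ and $f(B)$ count its cells in the tiles of non-free and free blocks, respectively. The number $a(B)$ is fixed. By (i), the colors with $f(B)<a(B)$ have at most $2\eta tg^2=o(t)$ tile cells in total, so they occur in $o(t)$ tiles.

Call a block *counted* if it is free and its segment is not heavy for $\phi_S$. The other blocks contain at most $2\eta t=o(t)$ tiles.

It remains to bound $D$, the number of tiles in counted blocks that contain a color $B$ relevant to $S$ with $f(B)\ge a(B)$. Let $D_i$ be this number after adding $i$ to the offsets of all free blocks. Since $0\le D_i\le t$, Step 2 gives
$$\mathbb E D\le\frac1\Lambda\sum_{i\in[\Lambda]}\mathbb E D_i+8g^{-1/2}t.\tag{3}$$

Consider an input wire $\zeta$ of $S$, say the $j$th smallest output of color $B$. Under shift $i$, let $Y_i$ count the cells of color $B$ in the base, and let $f_i$ be the value of $f(B)$. Then $\zeta$ is live exactly when
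$$Y_i<j\le Y_i+f_i+a(B).$$
If also $f_i\ge a(B)$, then $j$ or $j-a(B)$ belongs to $(Y_i,Y_i+f_i]$. These intervals are disjoint, because $Y_{i+1}\ge Y_i+f_i$. So this happens for at most two shifts.

Let $N_i(B)$ count the cells of color $B$ in the tiles of counted blocks under shift $i$. Writing $B_\zeta$ for the color that produces $\zeta$, we obtain
$$\sum_iD_i\le2\sum_\zeta\max_iN_i(B_\zeta).\tag{4}$$

Let $b(B)$ be the number of cells of color $B$ in counted blocks. Given the block offsets, let $b'(B)$ be the number of these that lie in a tile for some lane offsets and some shift $i\in[\Lambda]$. Each cell qualifies for at most $2\Lambda$ values of its block's offset. Hence
$$\mathbb E\,b'(B)\le4\Lambda b(B)/R.$$

Given the block offsets, $N_i(B)$ is a sum over lanes of independent variables in $[0,\rho g^2]$, with total mean at most $b'(B)/\rho$. Using $e^x\le1+2x$ on $[0,1]$, we get
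$$\mathbb E\exp\frac{N_i(B)}{\rho g^2}\le\exp\frac{2b'(B)}{\rho^2g^2}.$$
Sum this over $i$, apply Jensen's inequality, and then average over the block offsets. The result is
$$\mathbb E\max_iN_i(B)\le\frac{8\Lambda\,b(B)}{R\rho}+\rho g^2\ln\Lambda.$$

By (ii), $\sum_\zeta b(B_\zeta)=O(g^{153})$. There are at most $k$ wires $\zeta$. Thus (3) and (4) yield
$$\mathbb ED\le O\Big(\frac{g^{153}}{R\rho}+\frac{k\rho g^2\ln\Lambda}{\Lambda}\Big)+o(t)=O(g^{98}\ln g)+o(t)=o(t).$$

**Step 4: all live wires.** By Markov's inequality, each live output of $A$ is bad with conditional probability $o(1)$. Sum over these outputs, remove the conditioning, and sum over $A$. There are always exactly $tg^2$ live wires, so the expected number of bad ones is $o(tg^2)$. For large $g$, some outcome has at most $tg^2/10$. ∎

### A.11 Proof of Theorem 4.1

Let $g$ be the largest even integer with $g^{100}\le n$. Fix all entries outside $[g^{100}]^2$ to $+\infty$ and delete them. The remaining network sorts doubly sorted arrays of side $g^{100}$.

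If $k\le g^{101}/160$, Lemmas 4.2 and 4.3 contradict each other. Hence $k>g^{101}/160$, which exceeds $n^{1.01}/200$ for large $n$. ∎
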